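\documentclass[journal,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{note}{Note}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Wc}{\mathcal{W}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\pf}{\par\textit{Proof:} }
\newcommand{\QEDB}{\hfill$\square$\par}

\title{Optimal $H_\infty$ Attenuation for Jump Systems Over Multiple Lossy Channels When the Disturbance Does Not Observe the Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study state-feedback $H_\infty$ control of a Markovian jump linear system whose actuators are reached through independent Gilbert--Elliott channels with acknowledgments. The known game-theoretic design works down to a level $\gamma_c$ and guards against disturbances that react to the packet losses. For a detectable plant, we characterize the least level attainable by any causal controller when the disturbance depends only on the plant modes. We do the same for deterministic disturbances when the disturbance matrices have a common kernel. Every level above the optimum is met by an explicit linear controller of finite order. If the plant satisfies an invertibility and irreducibility condition and the channel probabilities stay away from $0$ and $1$, both optimal levels are of order $\sqrt{\gamma_c}$: they grow as $\varepsilon^{-1/2}$ in the stabilizability margin $\varepsilon$, while $\gamma_c$ grows as $\varepsilon^{-1}$. We also construct plants of order $n$ on which the game controller misses the optimum for deterministic disturbances by a factor of at least $(\log n)/5$.
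\end{abstract}

\section{Introduction}
In a networked control system, commands travel to the actuators over links that may drop them. Drops tend to come in bursts, which the two-state Gilbert--Elliott model describes. Under a TCP-like protocol, the controller learns the fate of each packet one step later. If the plant also switches at random among several linear models, it is a Markovian jump linear system (MJLS) \cite{cfm}, and the loop contains two independent sources of randomness.

Quadratic control with Bernoulli losses is treated in \cite{schenato}, with Markovian losses in \cite{mo,lun}, and with a mode observed one step late in \cite{matei}. The dynamic game approach to $H_\infty$ control \cite{bb} is applied to Bernoulli losses in \cite{moon}. The closest work to ours is that of Mazumdar, Krishnaswamy and Majhi \cite{mkm}, on an MJLS with one Gilbert--Elliott channel per actuator. Their main theorem assumes invertible state matrices and weak observability. It states that if a game Riccati recursion at level $\gamma$ stays well defined and bounded, then the limiting gain stabilizes the loop with $\mathcal L_2$ gain at most $\gamma$. We write $\gamma_c$ for the infimum of these levels.

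The gain requirement in \cite{mkm} is written for a deterministic square-summable disturbance. The maximizing player of the game is stronger, since it sees which packets were lost. The necessary and sufficient $H_\infty$ conditions for jump systems in \cite{seiler,dms} also concern disturbances adapted to the Markov chain, as does the recent game design in \cite{xiao}. In \cite{xiang} the disturbance even knows more than the controller. Affine policies against set-bounded disturbances are designed in \cite{kl}, on a finite horizon. A load or a gust of wind may be correlated with the plant mode, but it does not usually respond to the network. To our knowledge, the optimal infinite horizon level against such disturbances has not been determined.

In this paper, we improve the main theorem of \cite{mkm} as follows.
\begin{enumerate}
\item For a detectable plant, Theorem~\ref{main} gives necessary and sufficient conditions, over all causal and possibly randomized policies, for three classes of disturbances: deterministic, dependent on the modes, and dependent on modes and losses. The first class needs disturbance matrices with a common kernel. The third class has optimal level $\gamma_c$. Invertible state matrices, observability and aperiodicity are not needed.
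\item For plants satisfying condition (G) of Section~III-C, and channel probabilities bounded away from $0$ and $1$, Theorem~\ref{square} shows that the first two classes have optimal levels of order $\sqrt{\gamma_c}$. It also gives the rate of the growth of $\gamma_c$ observed numerically in \cite{mkm}, whose example satisfies (G).
\item Theorem~\ref{memory} gives plants on which the actual gain of the controller of \cite{mkm}, for deterministic disturbances, exceeds the optimum by an arbitrarily large factor.
\end{enumerate}
We separate the state into a conditional mean and a fluctuation, with one Riccati equation for each. This idea comes from mean-field quadratic control \cite{eln} and from the problem of Hu and Tang \cite{ht}, in which a deterministic and an adapted input cooperate. First moments indexed by the mode are standard \cite{cfm}, and our saddle-point arguments follow \cite{bb}.

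Section II states the problem and two preliminary lemmas. Section III contains the results, Section IV an example, and Section V the conclusions.

\textbf{\textit{Notation:}} $|x|$ is the Euclidean norm and $|x|_P^2=x^TPx$. For a matrix, $\|\cdot\|$ is the spectral norm and $\dagger$ the pseudoinverse. For a random sequence, $\|w\|^2=\sum_k\E|w_k|^2$, and $w_{0:k}=(w_0,\dots,w_k)$. Expectations are taken for a fixed initial mode. The letter $c$ denotes positive constants that may change from line to line.

\section{Problem Formulation}
With lost commands replaced by zero, the system is
\begin{equation}\label{sys}
\begin{split}
x_{k+1}&=A(r_k)x_k+B(r_k)\xi_ku_k+D_1(r_k)w_k,\\
z_k&=C(r_k)x_k+D(r_k)\xi_ku_k,
\end{split}
\end{equation}
where $x_k\in\mathbb R^n$ and $u_k\in\mathbb R^m$. The mode $r_k$ is an irreducible Markov chain on $\mathcal D=\{1,\dots,\mathcal M\}$ with transition probabilities $p_{id}$. As in \cite{mkm}, $C^TD=0$ and $R=D^TD>0$ in every mode, and $W=C^TC$. By the \emph{plant} we mean these matrices and the $p_{id}$.

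The loss pattern is $\xi_k=\mathrm{diag}\{v_k^1,\dots,v_k^m\}$. The $v^h$ are stationary Markov chains on $\{0,1\}$, independent of each other and of $r$, with
\[
\bar v^h=Pr(v_k^h=1\mid v_{k-1}^h=1)>0,\qquad \bar\mu^h=Pr(v_k^h=1\mid v_{k-1}^h=0)>0 .
\]
Patterns of probability zero are discarded throughout. The others are denoted by $j,l$, and $0$ is the pattern in which all packets are lost. Let $\hat\Pc(l)$ be their stationary law and $\Pc^j(l)$ their transition probabilities. Put $\xi_{-1}=*$ and $\Pc^*=\hat\Pc$. Then $\theta_k=(r_k,\xi_{k-1})$, $k\ge0$, is a Markov chain.

For $\theta=(i,j)$, $\E_\theta$ averages over the successor $\theta^+=(r^+,\xi)$. Inside it, plant matrices are taken at $i$, and $P^+$ means $P(\theta^+)$. Since every packet arrives with positive probability, $\E_\theta[\xi R\xi]>0$.

A \emph{policy} chooses $u_k$ as a measurable function of $\mathcal I_k=\{x_{0:k},r_{0:k},\xi_{0:k-1}\}$ and of a random seed $\omega$ independent of the chains. A signal is \emph{adapted} if its value at stage $k$ is a function of $(\omega,\theta_{0:k})$.

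\begin{definition}
A disturbance with $\|w\|<\infty$ belongs to $\Wc_0$ if it is deterministic, to $\Wc_1$ if each $w_k$ is a function of $r_{0:k}$, and to $\Wc_2$ if each $w_k$ is a function of $\theta_{0:k}$.
\end{definition}

\textit{Problem:} Given $e\in\{0,1,2\}$ and $\gamma\ge0$, find a policy such that, for every $r_0$:
\begin{itemize}
\item[] (R.1) if $x_0=0$, then $\|z\|\le\gamma\|w\|$ for all $w\in\Wc_e$;
\item[] (R.2) if $w=0$, then $\E|x_k|^2\to0$ for all $x_0$.
\end{itemize}
Such a policy is called \emph{$\gamma$-feasible} for $\Wc_e$, and $\gamma_e$ is the infimum of the feasible levels. Clearly $\gamma_0\le\gamma_1\le\gamma_2$. By causality, (R.1) is equivalent to the same inequality on every finite horizon. Thus $e=0$ is the problem posed in \cite{mkm}.

The design in \cite{mkm} iterates the Isaacs map
\begin{equation}\label{isaacs}
x^T\Rc_\gamma(\Xi)(\theta)x=\min_u\max_w\E_\theta\big[|x|_W^2+|\xi u|_R^2-\gamma^2|w|^2+|Ax+B\xi u+D_1w|^2_{\Xi^+}\big],
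\end{equation}
which is defined for $\Xi\ge0$ when $D_1^T\E_\theta[\Xi^+]D_1<\gamma^2I$ for all $\theta$. The iteration starts from a terminal weight $W_f$ with $0\le W_f\le W(i)$ for all $i$. We let $\gamma_c$ be the infimum of the $\gamma$ for which all iterates are defined and uniformly bounded. (The finiteness condition of \cite{mkm} is read as a uniform bound, which its convergence argument requires.)

\begin{definition}
The plant is \emph{detectable} if, for $u=0$ and $w=0$, every $(x_0,r_0)$ giving $z=0$ almost surely also gives $\E|x_k|^2\to0$.
\end{definition}

This is the weak detectability of \cite{cdv}, and we assume it from now on. It holds under the hypotheses of \cite{mkm}. There, a mode path with an observability matrix of rank $n$ can be reached from every mode and the $A(i)$ are invertible, so $z=0$ forces $x_0=0$. The next two lemmas are of a standard kind; we prove them in the form we need.

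\begin{lem}\label{det}
There is a constant $c_0$, depending only on the plant, such that every adapted trajectory, started at any stage $k$ with any law of $\theta_k$, satisfies
\[
\sum_{t\ge k}\E|x_t|^2\le c_0\Big(\E|x_k|^2+\sum_{t\ge k}\E\big[|z_t|^2+|w_t|^2\big]\Big).
\]
\end{lem}
\pf First let $u=0$, $w=0$ and $r_0=i$. Let $\mathcal U_i$ be the subspace of initial states with zero output. For $L$ large and all $i$, the form $O_i(x_0)=\sum_{t<L}\E|C(r_t)x_t|^2$ has kernel $\mathcal U_i$, and $\E|x_L|^2\le|x_0|^2/8$ on $\mathcal U_i$. Compactness of the unit sphere gives $\E|x_L|^2\le|x_0|^2/4+cO_i(x_0)$ for all $x_0$.

On $[t,t+L]$, a general trajectory differs from the free motion started at $x_t$ by at most $c\sum_{s=t}^{t+L-1}(|\xi_su_s|+|w_s|)$. Since $|z|^2=|Cx|^2+|\xi u|_R^2$, we obtain
\[
\E|x_{t+L}|^2\le\tfrac12\E|x_t|^2+c\sum_{s=t}^{t+L-1}\E\big[|z_s|^2+|w_s|^2\big].
\]
Sum over $t\ge k$, and bound the first $L$ states directly from (\ref{sys}). \QEDB

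Consider the coupled algebraic Riccati equations (CAREs) of the disturbance-free problem,
\begin{equation}\label{lq}
x^TP(\theta)x=\min_u\E_\theta\big[|x|_W^2+|\xi u|_R^2+|Ax+B\xi u|_{P^+}^2\big].
\end{equation}
For a solution $P\ge0$, put $\kappa=\max_\theta\|P(\theta)\|$ and
\begin{gather*}
\Lambda(\theta)=\E_\theta[\xi(R+B^TP^+B)\xi]>0,\qquad K(\theta)=\Lambda(\theta)^{-1}\E_\theta[\xi B^TP^+]A,\\
F(i,j,l)=A(i)-B(i)\,l\,K(i,j),\qquad F_k=F(r_k,\xi_{k-1},\xi_k).
\end{gather*}

\begin{lem}\label{lqlem}
Some policy satisfies (R.2) if and only if (\ref{lq}) has a solution $P\ge0$. This solution is unique, and from every initial value of $\theta$ the recursion $x_{k+1}=F_kx_k$ satisfies
\begin{equation}\label{decay}
\E|x_k|^2\le\bar\kappa\,(1-1/\bar\kappa)^k|x_0|^2,\qquad\bar\kappa=c_0(1+\kappa).
\end{equation}
\end{lem}
\pf Let $P\ge0$ be a solution, $u=-Kx$ and $w=0$. Then $\|z\|^2\le x_0^TP(\theta)x_0$. By Lemma~\ref{det}, the form $x_0^TS(\theta)x_0=\|x\|^2$ satisfies $I\le S\le\bar\kappa I$. Also $\E_\theta[F^TS^+F]=S-I\le(1-1/\bar\kappa)S$, which gives (\ref{decay}). Hence $P$ is the cost of the gain $K$. Iterating (\ref{lq}) shows that any solution is at most the cost of any stabilizing gain. Two positive semidefinite solutions therefore coincide.

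Conversely, let a policy satisfy (R.2), and put $\eta=\frac12\min_j\hat\Pc(j)$. Let $x^1,\dots,x^n$ be its trajectories from the coordinate vectors. Choose $L$ with $\sum_a\E|x_L^a|^2\le\eta$ for all $r_0$. For each $r_0$, fix a seed value for which this inequality still holds. Linear combinations of the resulting controls give, from any $x_0$ and $\theta=(i,*)$, an $L$-step control with cost at most $c|x_0|^2$ and $\E|x_L|^2\le\eta|x_0|^2$. As $\Pc^j(l)\le\hat\Pc(l)/\hat\Pc(j)$, the same control gives $\E|x_L|^2\le|x_0|^2/2$ from $(i,j)$. Repeating it yields a finite total cost. So value iteration for (\ref{lq}), which increases from zero, is bounded and converges to a solution. \QEDB

We call the system \emph{stabilizable} in this case.

\section{Main Results}
In the lemmas below the system is stabilizable.

\subsection{Finite Horizon Control}
Fix $e$ and $r_0$. Split $\theta_k$ into a part $\sigma_k$ that the disturbance sees and a part $\tau_k$ that it does not see:
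\[
(\sigma_k,\tau_k)=(\text{constant},\theta_k)\ \text{ if }e=0,\qquad(r_k,\xi_{k-1})\ \text{ if }e=1,\qquad(\theta_k,\text{constant})\ \text{ if }e=2 .
\]
The chains $\sigma$ and $\tau$ are independent. Let $\pi_k$ be the law of $\tau_k$. At stage $k$, the letters $y$ and $\nu$ denote functions on the support of $\pi_k$, with values in $\mathbb R^n$ and $\mathbb R^m$. We identify $y$ with the column of the vectors $\pi_k(\tau)^{1/2}y(\tau)$, so that $|y|^2=\E|y(\tau_k)|^2$, and likewise for $\nu$. Define
\begin{align}
f_k(y,\nu,w)&=F_ky(\tau_k)+B(r_k)\xi_k\nu(\tau_k)+D_1(r_k)w,\notag\\
M_k(y,\nu,w)(\tau)&=\E[f_k(y,\nu,w)\mid\sigma_k,\sigma_{k+1},\tau_{k+1}=\tau],\label{M}\\
\ell_k(\sigma;y,\nu,w)&=\E\big[|\nu(\tau_k)|^2_{\Lambda(\theta_k)}+|f_k(y,\nu,w)|^2_{P(\theta_{k+1})}-|f_k(y,\nu,0)|^2_{P(\theta_{k+1})}\,\big|\,\sigma_k=\sigma\big].\label{ell}
\end{align}
Thus $M_k$ is a linear map depending on $(\sigma_k,\sigma_{k+1})$. The quadratic form $\ell_k$ is nonnegative when $w=0$. The variable $y$ enters it only through a term bilinear in $(y,w)$, of modulus at most $c|y||w|$ with $c$ independent of $k$.

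\begin{lem}\label{lift}
Let $x_k,u_k$ be adapted and square integrable, and let $w_k$ be a function of $\sigma_{0:k}$. Put $\tilde u_k=u_k+K(\theta_k)x_k$ and
\[
y_k(\tau)=\E[x_k\mid\sigma_{0:k},\tau_k=\tau],\qquad\nu_k(\tau)=\E[\tilde u_k\mid\sigma_{0:k},\tau_k=\tau].
\]
Then $y_{k+1}=M_k(y_k,\nu_k,w_k)$, and
\begin{equation}\label{identity}
\E\big[|z_k|^2+|x_{k+1}|^2_{P(\theta_{k+1})}-|x_k|^2_{P(\theta_k)}\big]
=\E\big[\ell_k(\sigma_k;y_k,\nu_k,w_k)+|\tilde u_k-\nu_k(\tau_k)|^2_{\Lambda(\theta_k)}\big].
\end{equation}
\end{lem}
\pf Given $\theta_k$, the state $\theta_{k+1}$ is independent of $(\omega,\theta_{0:k})$. So the conditional means of $x_k$ and $\tilde u_k$ given $\mathcal G=(\sigma_{0:k},\tau_k,\theta_{k+1})$ are $y_k(\tau_k)$ and $\nu_k(\tau_k)$. Hence $\E[x_{k+1}\mid\mathcal G]=f_k(y_k,\nu_k,w_k)$. The law of $\tau_k$ given $(\sigma_{0:k+1},\tau_{k+1})$ depends only on $\tau_{k+1}$, and averaging over it proves the recursion.

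Completing the square in (\ref{lq}) turns the left side of (\ref{identity}) into
\[
\E\big[|\tilde u_k|_{\Lambda(\theta_k)}^2+2w_k^TD_1^TP(\theta_{k+1})(F_kx_k+B\xi_k\tilde u_k)+|D_1w_k|^2_{P(\theta_{k+1})}\big].
\]
Condition on $\mathcal G$. The first term splits into the contributions of $\nu_k(\tau_k)$ and $\tilde u_k-\nu_k(\tau_k)$. The second is linear in $(x_k,\tilde u_k)$, so these may be replaced by their conditional means. Finally, the law of $(\tau_k,\theta_{k+1})$ given $\sigma_{0:k}$ depends only on $\sigma_k$. This gives (\ref{identity}). \QEDB

For a disturbance acting on the first $N$ stages, we now play a game on the conditional means. Put $X_{N,N}=0$. For $k<N$ and each $\sigma$ with $Pr(\sigma_k=\sigma)>0$, define
\begin{equation}\label{rec}
\begin{split}
H_{k,N}(\sigma;y,\nu,w)&=\ell_k(\sigma;y,\nu,w)-\gamma^2|w|^2+\E\big[|M_k(y,\nu,w)|^2_{X_{k+1,N}(\sigma_{k+1})}\,\big|\,\sigma_k=\sigma\big],\\
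w^T\Theta_{k,N}(\sigma)w&=-H_{k,N}(\sigma;0,0,w),\\
y^TX_{k,N}(\sigma)y&=\min_\nu\max_wH_{k,N}(\sigma;y,\nu,w).
\end{split}
\end{equation}
If $X_{k+1,N}\ge0$ and $\Theta_{k,N}>0$, then $H_{k,N}$ is strictly convex in $\nu$ and strictly concave in $w$. Then $X_{k,N}$ is the Schur complement of the $(\nu,w)$ block in the matrix of $H_{k,N}$. The unique saddle point is linear in $y$, say $(-\Gamma_{k,N}(\sigma)y,\Psi_{k,N}(\sigma)y)$. For all $\nu$ and $w$,
\begin{equation}\label{saddle}
H_{k,N}(\sigma;y,-\Gamma_{k,N}y,w)\le|y|^2_{X_{k,N}(\sigma)}\le H_{k,N}(\sigma;y,\nu,\Psi_{k,N}y).
\end{equation}
Taking $w=0$ shows that $X_{k,N}\ge0$, so the recursion can continue.

\begin{definition}
Condition $\mathcal C_e(\gamma)$ holds if $\Theta_{k,N}(\sigma)>0$ for all $r_0$, all $0\le k<N<\infty$ and all such $\sigma$.
\end{definition}

\begin{note}\label{mono}
One step of (\ref{rec}) preserves the order of matrices. By induction, $X_{k,N}$ is nondecreasing in $N$ and nonincreasing in $\gamma$. If $\mathcal C_e(\gamma')$ holds and $\gamma>\gamma'$, then $\mathcal C_e(\gamma)$ holds with $\Theta_{k,N}\ge(\gamma^2-\gamma'^2)I$. The map (\ref{isaacs}) is monotone in the same way.
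\end{note}

\begin{lem}\label{nec}
If some policy satisfies (R.1) for $\Wc_e$ at level $\gamma'$, then $\mathcal C_e(\gamma)$ holds for every $\gamma>\gamma'$.
\end{lem}
\pf Fix $r_0$ and $N$, and use backward induction on $k$. Suppose $\Theta_{t,N}>0$ for $k<t<N$. Fix $\sigma$ and a vector $a\ne0$. Apply the policy with $x_0=0$ and
\[
w_k=a\,1\{\sigma_k=\sigma\},\qquad w_t=\Psi_{t,N}(\sigma_t)y_t\quad(k<t<N),\qquad w_t=0\ \text{ otherwise},
\]
where $y_t$ is as in Lemma~\ref{lift}. This defines $w\in\Wc_e$ recursively. Indeed, (R.1) applied to $w_{0:t-1}$ followed by zeros makes $u_{0:t}$ and $x_{0:t}$ square integrable, and $y_t$ is then a function of $\sigma_{0:t}$.

For the zero disturbance, (R.1) forces $z=0$, and hence $u=0$ and $x=0$. By causality, our trajectory has $x_t=0$ and $u_t=0$ for $t\le k$. So $y_t$ and $\nu_t$ vanish for $t\le k$.

Lemma~\ref{det} gives $\E|x_t|^2\to0$. Sum (\ref{identity}) over all stages, and use $\ell_t\ge0$ for $t\ge N$. Then apply the right inequality of (\ref{saddle}) for $k<t<N$. This yields
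\[
\|z\|^2-\gamma^2\|w\|^2\ge\sum_{t=k}^{N-1}\E[\ell_t-\gamma^2|w_t|^2]\ge\E H_{k,N}(\sigma_k;0,0,w_k)=-Pr(\sigma_k=\sigma)\,a^T\Theta_{k,N}(\sigma)a .
\]
The left side is at most $(\gamma'^2-\gamma^2)\|w\|^2<0$. Hence $\Theta_{k,N}(\sigma)>0$. \QEDB

\subsection{Infinite Horizon Control}
Above the critical level, boundedness of the recursion does not have to be assumed.

\begin{lem}\label{bound}
Let $\mathcal C_e(\gamma')$ hold and $\gamma>\gamma'$. Then, at level $\gamma$, $X_{k,N}\le c(\gamma^2-\gamma'^2)^{-1}I$ with $c$ independent of $k$ and $N$.
\end{lem}
\pf Condition on $\sigma_k=\sigma$, and run $y_{t+1}=M_t(y_t,\nu_t,w_t)$ from $y_k=y$. Write $y_t=y_t^0+y_t^1$, where $y^0$ is the response to $y$ alone and $y^1$ the response to the inputs alone. By Lemma~\ref{lift}, $y_t^0$ is the conditional mean of the solution of $x_{t+1}=F_tx_t$ with $x_k=y(\tau_k)$. So (\ref{decay}) and Jensen's inequality give $\sum_t\E|y_t^0|^2\le c|y|^2$.

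Choose $w_t=\Psi_{t,N}y_t$ and $\nu_t=-\Gamma'_{t,N}y_t^1$, where the prime refers to level $\gamma'$. The right inequality of (\ref{saddle}) at level $\gamma$, and the left one at level $\gamma'$, give
\begin{align*}
|y|^2_{X_{k,N}(\sigma)}&\le\sum_{t=k}^{N-1}\E[\ell_t(\sigma_t;y_t,\nu_t,w_t)-\gamma^2|w_t|^2],\\
0&\ge\sum_{t=k}^{N-1}\E[\ell_t(\sigma_t;y_t^1,\nu_t,w_t)-\gamma'^2|w_t|^2].
\end{align*}
Subtracting, and maximizing each term over $|w_t|$,
\[
|y|^2_{X_{k,N}(\sigma)}\le\sum_t\E\big[c|y_t^0||w_t|-(\gamma^2-\gamma'^2)|w_t|^2\big]\le\frac{c|y|^2}{\gamma^2-\gamma'^2}.
\]
\QEDB

In this situation, Note~\ref{mono} shows that $X_k=\lim_NX_{k,N}$ exists and that the limit of $\Theta_{k,N}$ is positive definite. Hence the gains converge to some $\Gamma_k$ and $\Psi_k$, and (\ref{rec}) and (\ref{saddle}) hold for the limits. Our controller has internal state $y_k$:
\begin{equation}\label{ctrl}
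\begin{split}
u_k&=-K(\theta_k)x_k+\nu_k(\tau_k),\qquad\nu_k=-\Gamma_k(\sigma_k)y_k,\\
y_{k+1}&=M_k(y_k,\nu_k,\hat w_k),\qquad y_0=0,\\
\hat w_k&=D_1(r_k)^\dagger\big(x_{k+1}-A(r_k)x_k-B(r_k)\xi_ku_k\big).
\end{split}
\end{equation}
The update of $y_{k+1}$ uses only $\mathcal I_{k+1}$, so this is a policy.

\begin{thm}\label{main}
Let the plant be detectable and $e\in\{0,1,2\}$. If $e=0$, assume that $\ker D_1(i)$ does not depend on $i$.
\begin{enumerate}
\item[(a)] A $\gamma$-feasible policy for $\Wc_e$ exists if and only if (\ref{lq}) has a solution $P\ge0$ and $\mathcal C_e(\gamma')$ holds for all $\gamma'>\gamma$. For a stabilizable system, $\gamma_e=\inf\{\gamma:\mathcal C_e(\gamma)\text{ holds}\}$ is finite and is attained by a linear policy.
\item[(b)] For every $\gamma>\gamma_e$, the controller (\ref{ctrl}) is $\gamma$-feasible for $\Wc_e$. If the loop is started at any stage $k$ from any given $x_k$ and $y_k$, and $w\in\Wc_e$, then
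\[
\sum_{t\ge k}\E[|x_t|^2+|y_t|^2]\le c\,(|x_k|^2+|y_k|^2+\|w\|^2),
\]
with $c$ independent of $k$.
\item[(c)] $\gamma_2=\gamma_c$.
\end{enumerate}
\end{thm}
\pf We begin with (b). By Lemmas~\ref{lqlem} and~\ref{nec}, $P$ exists and $\mathcal C_e(\gamma')$ holds for some $\gamma'<\gamma$. These are the only consequences of $\gamma>\gamma_e$ that we use.

We have $w_t-\hat w_t\in\ker D_1(r_t)$. For $e=1,2$ the mode $r_t$ is part of $\sigma_t$, and for $e=0$ the kernel is common to all modes. In each case $\hat w_t$ may be replaced by $w_t$ in the update. Thus $y_t$ is a function of $\sigma_{0:t}$ and does not depend on the plant state.

Let $x'$ be the closed-loop trajectory with the same $y$ and $w$ but with $x'_k=y_k(\tau_k)$, and let $z'$ be its output. By induction and Lemma~\ref{lift}, $y_t$ is the conditional mean of $x_t'$, and the last term of (\ref{identity}) vanishes. Summing (\ref{identity}) with the left inequality of (\ref{saddle}) gives
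\[
\sum_{t\ge k}\E|z_t'|^2\le\E\big[|y_k(\tau_k)|^2_{P(\theta_k)}+|y_k|^2_{X_k(\sigma_k)}\big]+\gamma^2\|w\|^2 .
\]
For $k=0$ and $y_0=0$, this is (R.1). In general, Lemmas~\ref{det} and~\ref{bound} now bound $x'$, and Jensen's inequality bounds $y$. The difference $x-x'$ is propagated by $F_t$ and is bounded by (\ref{decay}). This proves the estimate in (b), and with it (R.2).

In (a), necessity follows from Lemmas~\ref{lqlem} and~\ref{nec}. For sufficiency, take the controllers just constructed at levels $\gamma'\downarrow\gamma$. For each $r_0$ they have the form
\[
\nu_k=\sum_{t<k}Q_{k,t}(\sigma_{0:k})\hat w_t=\sum_{t<k}Q_{k,t}(\sigma_{0:k})w_t .
\]
Apply a deterministic unit impulse at stage $t$. By (R.1) and Lemma~\ref{det}, $\|u\|$ and $\|x\|$ stay bounded as $\gamma'\downarrow\gamma$. So $Q_{k,t}$ stays bounded on each path of positive probability. A diagonal subsequence of these countably many matrices converges. The limiting policy satisfies (R.1) at level $\gamma$ by Fatou's lemma. It satisfies (R.2) because it reduces to $u=-Kx$ when $w=0$. Finally, $\gamma_e<\infty$ because $u=-Kx$ has finite gain by (\ref{decay}).

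For (c), let $e=2$, so that $y=x$ and $\nu=\tilde u$. Completing the square as in Lemma~\ref{lift} gives $P+X_{k,N}=\Rc_\gamma^{N-k}(P)$. Each $\theta$ occurs at stage $0$ or $1$ for some $r_0$. Hence $\mathcal C_2(\gamma)$ says exactly that all iterates of $\Rc_\gamma$ from $P$ are defined. If $\gamma>\gamma_2$, they are also bounded, by Lemma~\ref{bound}. Since $W_f\le P$, the same holds for the iterates from $W_f$. Thus $\gamma_c\le\gamma_2$.

If $\gamma>\gamma_c$, the iterates from $W_f$ increase, are bounded, and keep a uniform concavity margin by Note~\ref{mono}. They converge to a fixed point $\Xi$ of $\Rc_\gamma$. Taking $w=0$ in (\ref{isaacs}) shows that value iteration for (\ref{lq}) from zero stays below $\Xi$. So $P$ exists and $P\le\Xi$. All iterates from $P$ are therefore defined, and (a) gives $\gamma_2\le\gamma_c$. \QEDB

\begin{remark}
For $e=1$ we have $\pi_k=\hat\Pc$ for $k\ge1$. The controller is then time invariant after the first stage and has order at most $n2^m$. The matrices $X_k(i)$, $k\ge1$, solve $\mathcal M$ CAREs. Any positive semidefinite solution of these with $\Theta>0$, also at stage $0$, dominates the iterates. So $\gamma_1$ is the infimum of the levels at which such a solution exists. This also covers $e=0$ when $\mathcal M=1$. For $e=0$ in general, the order is at most $n\mathcal M2^m$, and the gains may depend on $k$ and $r_0$. The kernel assumption holds if $D_1$ is constant or has full column rank in every mode. Without it, Lemma~\ref{nec} and the bound $\gamma_0\le\gamma_1$ remain valid.
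\end{remark}

\subsection{Attenuation Near the Stabilizability Boundary}
We next compare the three levels under the following condition.

\smallskip
\noindent\textbf{(G)} Every $A(i)$ is invertible, and each of $B$, $C$, $D_1$ is nonzero in some mode. If subspaces $V_i\subseteq\mathbb R^n$ satisfy $A(i)V_i\subseteq V_d$ whenever $p_{id}>0$, then they are all $\{0\}$ or all $\mathbb R^n$.
\smallskip

The subspaces $\mathcal U_i$ of Lemma~\ref{det} form such a family, so (G) implies detectability. If all $p_{id}>0$, the last requirement says that the $A(i)$ have no common nontrivial invariant subspace. This is generic when $\mathcal M\ge2$.

\begin{note}
The example of \cite{mkm} satisfies (G). There all $p_{id}>0$, the determinants of $A(1)$ and $A(2)$ are $3$ and $1$, and $A(1)-A(2)$ is strictly upper triangular of rank two. The only nontrivial invariant subspaces of this difference are spanned by the first one or two coordinate vectors. Neither contains $A(2)(1,0,0)^T=(1,0,1)^T$.
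\end{note}

Fix $\delta>0$ and let all $\bar v^h,\bar\mu^h$ lie in $[\delta,1-\delta]$. Then $\Pc^j(l)\ge\delta^m$ for all $l$ and $j$, including $j=*$. In this subsection, all constants depend only on the plant and $\delta$. We write $a\lesssim b$ for $a\le cb$, and $a\asymp b$ if also $b\lesssim a$. Observe that $\kappa\ge\max_i\|W(i)\|\gtrsim1$.

Let $\rho$ be the infimum of the $\rho'>0$ for which some gain $u_k=-K'(\theta_k)x_k$ gives $\E|x_k|^2=O(\rho'^{\,k})$ for all initial conditions when $w=0$. The \emph{stabilizability margin} is $\varepsilon=1-\rho$.

For a mode path $\alpha=(i_0,\dots,i_t)$ of positive probability, put $A_\alpha=A(i_{t-1})\cdots A(i_0)$. Let $L=n\mathcal M$. For all $i,d$ and $x\ne0$,
\begin{equation}\label{span}
\mathrm{span}\{A_\alpha x:\ \alpha\text{ leads from }i\text{ to }d\text{ in }1,\dots,L\text{ steps}\}=\mathbb R^n .
\end{equation}
Indeed, as the permitted length grows, the sum over $d$ of the dimensions of these spans increases strictly until the spans form an invariant family. This happens by length $L$, and the family is nonzero.

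\begin{lem}\label{harnack}
Assume (G). Let $Z(\theta)\ge0$ and $b\ge0$ satisfy $Z(i,j)+bI\ge\delta^mp_{id}A(i)^TZ(d,0)A(i)$ for all $i,j,d$. Then $\max_d\|Z(d,0)\|\,I\lesssim Z(\theta)+bI$ for every $\theta$.
\end{lem}
\pf Iterating along a path $\alpha$ in (\ref{span}) gives $A_\alpha^TZ(d,0)A_\alpha\lesssim Z(i,j)+bI$. If $a$ is a leading unit eigenvector of $Z(d,0)$, it follows that
\[
\|Z(d,0)\|\sum_\alpha(a^TA_\alpha x)^2\lesssim x^T(Z(i,j)+bI)x .
\]
By (\ref{span}) and compactness, the sum has a positive minimum over all pairs of unit vectors $a,x$. \QEDB

Define $G(\theta)$ by $x^TG(\theta)x=\min_u\E_\theta|Ax+B\xi u|^2_{P^+}$.

\begin{lem}\label{cond}
Under (G), $\kappa I\lesssim G\le P\le G+cI$, $\|F(i,j,l)\|\lesssim1$, and $\varepsilon\asymp1/\kappa$.
\end{lem}
\pf Since $\Pc^0(l)\ge\delta^m\Pc^j(l)$, (\ref{lq}) gives $P(i,0)\ge\delta^mP(i,j)$. So $\max_d\|P(d,0)\|\gtrsim\kappa$. Keeping only the pattern $\xi=0$ gives
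\[
P(i,j)\ge G(i,j)\ge\delta^mp_{id}A(i)^TP(d,0)A(i).
\]
Lemma~\ref{harnack} with $b=0$ yields $P\gtrsim\kappa I$. The same display then yields $G\gtrsim\kappa I$.

Both $u=-Kx$ and a minimizer in the definition of $G$ satisfy $\E_\theta|Ax+B\xi u|_{P^+}^2\le\kappa|x|^2$. Hence $|Ax+Blu|\lesssim|x|$ for every pattern $l$. For $u=-Kx$, this bounds $F$. For the minimizer, set $u_h=0$ whenever column $h$ of $B(i)$ vanishes. The patterns with one delivered packet then give $|u|\lesssim|x|$. Using this $u$ in (\ref{lq}) gives $P\le G+cI$.

Under any gain, $\E|x_{k+1}|_P^2\ge\E|x_k|_G^2\ge(1-c/\kappa)\E|x_k|_P^2$, so $\varepsilon\lesssim1/\kappa$. The reverse bound is (\ref{decay}). \QEDB

Thus the second moment decays slowly when $\kappa$ is large. The next lemma shows that the mean over the losses still decays at a fixed rate.

\begin{lem}\label{gap}
Assume (G), and let $e=1$ and $k\ge1$. There is a constant $\lambda<1$ such that the solutions of $y_{t+1}=M_t(y_t,0,0)$ with given $r_k$ and $y_k$ satisfy $\E|y_t|^2\lesssim\lambda^{2(t-k)}|y_k|^2$.
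\end{lem}
\pf For $\kappa$ below any fixed constant, this follows from (\ref{decay}) and Jensen's inequality. So let $\kappa$ be large.

Choose a mode $i$ and a nonzero column $h$ of $B(i)$, and let $x$ be such that $A(i)x$ is that column. Take $\theta=(i,0)$. The input with $u_h=-1$ and all other entries zero gives $Ax+B\xi u=(1-v^h)Ax$. By Lemma~\ref{cond}, for a constant $c_1>0$,
\[
\E_\theta|Fx|_{P^+}^2\le x^TPx\le x^TGx+c\le\E_\theta|Ax|_{P^+}^2-c_1\kappa+c .
\]
Divide by $\kappa$. Since $F$ is bounded, $\max_{i,j,l}\|F(i,j,l)-A(i)\|\gtrsim1$ for large $\kappa$. Here and below $j\ne*$. With $Z=P/\kappa$, we therefore have constants $c_2,c_3>0$ such that
\begin{equation}\label{compact}
\begin{gathered}
c_2I\le Z\le I,\qquad\|F\|\le c_3,\qquad\E_\theta[F^TZ^+F]\le Z(\theta),\\
F(i,j,0)=A(i),\qquad\max_{i,j,l}\|F(i,j,l)-A(i)\|\ge c_2 .
\end{gathered}
\end{equation}
The set of all channel parameters in $[\delta,1-\delta]$ and all arrays $Z,F$ obeying (\ref{compact}) is compact. Take any point of it, define $M_t(\cdot,0,0)$ from its data, and put $U_t=\E|y_t(\xi_{t-1})|^2_{Z(\theta_t)}\asymp\E|y_t|^2$. The vector $y_{t+1}(\xi_t)$ is the conditional mean of $F_ty_t(\xi_{t-1})$ given $(r_{k:t+1},\xi_t)$, and these variables determine $Z(\theta_{t+1})$. Hence
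\[
U_{t+1}\le U_t-c_2\E|F_ty_t(\xi_{t-1})-y_{t+1}(\xi_t)|^2 .
\]

Suppose that $y_k\ne0$ and $U_{k+L+2}=U_k$. Then $F(r_t,j,l)y_t(j)=y_{t+1}(l)$ for $k\le t\le k+L+1$, for all $j,l$, and on every mode path of positive probability. Taking $l=0$ and inverting $A(r_t)$ shows that $y_t(j)$ is a vector $\bar y_t$ independent of $j$. For $t\le k+L$ we obtain
\[
F(r_t,j,l)\bar y_t=\bar y_{t+1}=A(r_t)\bar y_t .
\]
So $F(d,j,l)-A(d)$ annihilates every vector $A_\alpha\bar y_k$ in (\ref{span}), and must vanish. This contradicts (\ref{compact}).

Thus $U_{k+L+2}<U_k$ whenever $y_k\ne0$. By continuity and compactness, $U_{k+L+2}\le\lambda_1U_k$ with one $\lambda_1<1$ for all points of the set and all $(r_k,y_k)$. The process $(r_t,y_t)$ is a time-homogeneous Markov process, so this inequality can be iterated. \QEDB

\begin{thm}\label{square}
Let the plant satisfy (G). For all $\bar v^h,\bar\mu^h\in[\delta,1-\delta]$ for which the system is stabilizable,
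\[
\gamma_0\asymp\gamma_1\asymp\varepsilon^{-1/2},\qquad\gamma_c\asymp\varepsilon^{-1},
\]
with constants depending only on the plant and $\delta$. In particular, $\gamma_0\asymp\gamma_1\asymp\sqrt{\gamma_c}$. If such parameters tend to a point at which the system is not stabilizable, then $\varepsilon\to0$ and $\gamma_c/\gamma_1\to\infty$.
\end{thm}
\pf By Lemma~\ref{cond} and Theorem~\ref{main}(c), the estimates follow from
\[
\kappa\lesssim\gamma_0^2,\qquad\gamma_1^2\lesssim\kappa,\qquad\gamma_2\lesssim\kappa,\qquad\kappa\lesssim\gamma_c .
\]
For the first, take $r_0$ with $D_1(r_0)\ne0$. Lemma~\ref{nec} with $N=1$ gives $\gamma_0^2\ge\|D_1(r_0)^T\E[P(\theta_1)]D_1(r_0)\|\gtrsim\kappa$.

For the next two, use $u=-Kx$ and $x_0=0$. All signal norms are finite by (\ref{decay}). Since $F$ is bounded, (\ref{identity}) gives
\begin{equation}\label{upper}
\|z\|^2\lesssim\kappa\,(\|y\|\|w\|+\|w\|^2).
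\end{equation}
For $e=1$, superposition and Lemma~\ref{gap} give $(\E|y_k|^2)^{1/2}\lesssim\sum_{t<k}\lambda^{k-1-t}(\E|w_t|^2)^{1/2}$. So $\|y\|\lesssim\|w\|$, and $\gamma_1^2\lesssim\kappa$. For $e=2$, Lemma~\ref{det} gives $\|y\|=\|x\|\lesssim\|z\|+\|w\|$. Then (\ref{upper}) yields $\|z\|\lesssim\kappa\|w\|$.

For the last bound, let $\gamma>\gamma_c$, and let $\Xi\ge P$ be the fixed point from the proof of Theorem~\ref{main}(c). Let $s\ge1$ be the largest number such that $Y(\theta)=\Xi(\theta)-sP(\theta)\ge0$ for all $\theta$. Some $Y(\theta)$ is singular. Fix $w$ in (\ref{isaacs}) and minimize the terms in $sP$ and $Y$ separately. For $\theta=(i,j)$ and every $d$, this gives
\begin{equation}\label{lower}
x^T\Xi(\theta)x\ge s|x+A^{-1}D_1w|^2_{G(\theta)}+\delta^mp_{id}|Ax+D_1w|^2_{Y(d,0)}-\gamma^2|w|^2 .
\end{equation}
Put $w=0$ and use $G\ge P-cI$. Then $Y$ satisfies the hypothesis of Lemma~\ref{harnack} with $b=cs$. Its conclusion at a singular $Y(\theta)$ gives $\|Y(d,0)\|\lesssim s$ for all $d$.

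Now fix $i$ and $a$ such that $x=A(i)^{-1}D_1(i)a$ is a unit vector. Use (\ref{lower}) with $\theta=(i,0)$ and $w=\eta a$, $\eta>0$, and drop its middle term:
\[
cs\ge x^TY(i,0)x\ge s(1+\eta)^2x^TGx-s\,x^TPx-\gamma^2\eta^2|a|^2 .
\]
By Lemma~\ref{cond}, $\gamma^2\eta^2|a|^2\ge s(c_4\eta\kappa-c_5)$ for constants $c_4,c_5>0$. The choice $\eta=2c_5/(c_4\kappa)$ gives $\gamma\gtrsim\kappa$.

Finally, if $\kappa$ stays bounded along a convergent sequence of parameters, then a subsequential limit of $P$ solves (\ref{lq}) at the limit point. So $\kappa\to\infty$ when that point is not stabilizable. \QEDB

\subsection{Comparison With Constant Gains}
Theorem~\ref{square} compares the optimum with the level that \cite{mkm} can guarantee. Its proof shows that, for a fixed plant, the gain $K$ already attains the order $\varepsilon^{-1/2}$. We now show that, as the plant varies, the memory in (\ref{ctrl}) improves on constant gains by an unbounded factor.

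Let $\mathcal M=m=1$, $W=I$, $R=1$ and $\bar v=\bar\mu=p$. Then (\ref{isaacs}) and (\ref{lq}) do not depend on $\theta$, and the controller of \cite{mkm} is a constant gain. Write $\xi_k/p=1+\chi_k$. The $\chi_k$ are independent, with mean zero and variance $\varsigma=(1-p)/p$. For a mean-square stabilizing gain $pu=-\Gamma x$, let $J_\Gamma$ be the value of $\|z\|^2$ for $x_0=B$ and $w=0$. Its least value is $J=B^TPB$, attained at $\Gamma=pK$.

For deterministic $w$ and $\bar u$, and $x_0=\bar x_0=0$, consider
\begin{equation}\label{split}
pu_k=\bar u_k-\Gamma(x_k-\bar x_k),\qquad\bar x_{k+1}=A\bar x_k+B\bar u_k+D_1w_k .
\end{equation}
The difference $x-\bar x$ is the sum of the closed-loop responses to the impulses $B\chi_t\bar u_t$. The response to impulse $t$ is $\chi_t$ times a function of later $\chi$'s. These responses are thus centered and mutually orthogonal, and
\begin{equation}\label{costsplit}
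\|z\|^2=\|\bar x\|^2+(1/p+\varsigma J_\Gamma)\|\bar u\|^2 .
\end{equation}

\begin{thm}\label{memory}
For every $n\ge2$ there is a stabilizable system of this kind, of order $n$ and with $A$ invertible, on which every mean-square stabilizing constant gain has $\mathcal L_2$ gain over $\Wc_0$ at least $\frac15(\log n)\gamma_0>0$.
\end{thm}
\pf We use Fej\'er's polynomial $\psi(s)=\sum_{h=1}^n(s^{n-h}-s^{n+h})/h=\sum_t\psi_ts^t$. The classical bound $|\sum_{h\le n}\sin(ht)/h|<2$ \cite{gronwall} gives $|\psi|<4$ on the unit circle. On the other hand, $\sum_{t<n}\psi_t>\log n$. For distinct $a_1,\dots,a_n\in(0,1)$, put
\[
A=\mathrm{diag}\{1/a_h\},\qquad B=(1,\dots,1)^T,\qquad D_1=(a_1\psi(a_1),\dots,a_n\psi(a_n))^T .
\]

Consider first $\bar x_{k+1}=A\bar x_k+B\bar u_k$ with arbitrary $\bar x_0$. A square-summable input keeps $\bar x$ square summable exactly when $\bar x_{0,h}+a_h\sum_k\bar u_ka_h^k=0$ for all $h$. The pair $(A,B)$ is controllable and $A$ has no eigenvalue of modulus one. So the input of least energy is generated, for all $\bar x_0$, by one gain $\bar u=-\Gamma_0\bar x$ with $A-B\Gamma_0$ Schur stable.

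For $\bar x_0=D_1$, this input has generating function $-\phi$, where $\phi$ is the function of least $H^2$ norm that agrees with $\psi$ at the $a_h$. Thus $\phi$ is the orthogonal projection of $\psi$ onto the span of the functions $1/(1-a_hs)$. This span has the basis $s^t/\prod_h(1-a_hs)$, $0\le t<n$, which tends uniformly on the closed disc to the monomials as the $a_h$ tend to zero. We may therefore fix the $a_h$ so that
\begin{equation}\label{dc}
\Gamma_0(I-A+B\Gamma_0)^{-1}D_1=\phi(1)>\log n .
\end{equation}

Next we choose $p$. A mean-square stabilizing $\Gamma$ must make $A-B\Gamma$ Schur stable, since this matrix propagates the mean. Whenever it is Schur stable, let $T_\Gamma=(\Gamma(A-B\Gamma)^kB)_{k\ge0}$. Orthogonality of the terms $\chi_k\Gamma x_k$ gives $\|\Gamma x\|^2=\|T_\Gamma\|^2(1+\varsigma\|\Gamma x\|^2)$ for $x_0=B$ and $w=0$. It also gives the known criterion \cite{elia} that $\Gamma$ is mean-square stabilizing exactly when $\varsigma\|T_\Gamma\|^2<1$.

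The sequence $-T_\Gamma$ lies in the affine space of inputs described above, for $\bar x_0=B$, and $-T_{\Gamma_0}$ is its element of least norm. With $\beta=\|T_{\Gamma_0}\|^2>0$, every mean-square stabilizing $\Gamma$ thus satisfies
\[
\|T_\Gamma-T_{\Gamma_0}\|^2=\|T_\Gamma\|^2-\beta<1/\varsigma-\beta,\qquad J_\Gamma\ge\frac{\beta}{1-\varsigma\beta}.
\]
Let $\varsigma\uparrow1/\beta$. The system remains stabilizable by $\Gamma_0$, and $J\to\infty$. The first $n$ terms of $T_\Gamma$ determine $\Gamma A^kB$, $k<n$, through a triangular polynomial system, and hence determine $\Gamma$ continuously. So all mean-square stabilizing gains tend uniformly to $\Gamma_0$.

A constant gain is the case $\bar u=-\Gamma\bar x$ of (\ref{split}). By (\ref{dc}), the map from $w$ to $\bar u$ eventually has gain above $\log n$ at frequency zero. By (\ref{costsplit}), the squared gain from $w$ to $z$ is then at least $\varsigma J\log^2n$.

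In contrast, take $\Gamma=pK$ and $\bar u_k=-\sum_t\psi_tw_{k-1-t}$ in (\ref{split}). This is a policy, because $D_1\ne0$ and past disturbances can be recovered. It satisfies (R.2). The choice of $D_1$ makes the impulse response from $w$ to $\bar x$ finite and independent of $p$. So (\ref{costsplit}) gives $\gamma_0^2\le c+16(1/p+\varsigma J)$. As $J\to\infty$, the ratio of the two gains eventually exceeds $(\log n)/5$. Also $\gamma_0\ge|D_1|>0$ by Lemma~\ref{nec}. \QEDB

\section{Numerical Example}
Take the scalar plant $A=2$, $B=D_1=W=R=1$, with independent losses of probability $q=1-p\in[1/5,1/4)$. Then
\[
\varepsilon=1-4q,\qquad P=(2+\sqrt{4+\varepsilon})/\varepsilon,\qquad K=2P/(1+P).
\]
In (\ref{rec}) only the average of $y$ matters, and a constant $\nu$ is optimal. Let $S$ be $P$ plus the coefficient of the squared average in the value, and put $b=(1+qP)/p$. The recursion becomes
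\[
S\mapsto g(S)=1+\frac4{S^{-1}+b^{-1}-\gamma^{-2}},
\]
started at $S=P$, and $\Theta>0$ means $S<\gamma^2$. If all iterates satisfy this, they increase to a fixed point $S\le\gamma^2$. This is impossible for $\gamma^2\le b$, since then $g(S)\ge1+4S$. For $\gamma^2>b$ the map is concave with $g(0^+)=1$, so such a fixed point requires $g(\gamma^2)=1+4b\le\gamma^2$. By (\ref{costsplit}), this bound is attained by
\[
u_k=-K(x_k-w_{k-1})-2w_{k-1}/p,\qquad w_{-1}=0 .
\]
Hence $\gamma_0^2=\gamma_1^2=1+4b$.

Solving the fixed-point equation of (\ref{isaacs}) for $\gamma$ gives
\[
\gamma_c^{-2}=\max_{\Xi>P}\frac{\varepsilon\Xi^2-4\Xi-1}{\Xi(\Xi-1)(1+q\Xi)};
\]
the side condition $\Xi<\gamma^2$ is automatic for $q\ge1/5$. As $\varepsilon\to0$, we find $\gamma_0\sim4/\sqrt{3\varepsilon}$ and $\gamma_c\sim2/\varepsilon$, in agreement with Theorem~\ref{square}. Rounded values are listed below.
\begin{center}
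\begin{tabular}{cccc}
\hline
arrival probability $p$ & margin $\varepsilon$ & game level $\gamma_c$ & optimal level $\gamma_0$\\
\hline
0.800 & 0.200 & 9.38 & 5.12\\
0.760 & 0.040 & 49.4 & 11.5\\
0.751 & 0.004 & 499 & 36.5\\
\hline
\end{tabular}
\end{center}

\section{Conclusions}
For a detectable jump system over Gilbert--Elliott channels, the game level $\gamma_c$ is optimal against disturbances that observe the losses. Against disturbances that do not, we obtained the optimal level and a controller from a game on conditional means. Under (G), and with channel probabilities away from $0$ and $1$, this level is of order $\sqrt{\gamma_c}$. We have not determined $\gamma_0$ exactly when $\ker D_1(i)$ varies with the mode, nor the growth rates for plants that violate (G).

\end{document}
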